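# The value of additional observations under optional stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two statisticians watch the same sequence of independent observations. At time $t$ one has seen $t$ of them and the other $t+m(t)$. We measure the value of the lead $m$ by Le Cam's deficiency, but allow the time of the decision to depend on the data. For the non-estimable experiment formed by all densities on the unit interval that are at least $1/r$, a lead $o(\sqrt t)$ is known to be asymptotically worthless when that time is fixed. We show that under optional stopping the critical order is $\sqrt{t/\log\log t}$, and that a lead $c\sqrt{t/\log\log t}$ has asymptotic value exactly $\tanh(c\sqrt{(r-1)/2})$. The upper bound extends to all experiments satisfying a sub-Gaussian likelihood ratio condition. If a decision is taken at every time, the asymptotic value is $0$ or $1$ according as $\sum m(t)^2/t^2$ converges or diverges.

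## 1 Introduction

The deficiency between $n$ and $n+m$ repetitions of an experiment is the most that $m$ further observations can save in a decision problem with losses in $[0,1]$. Its study goes back to Le Cam [13]. Helgeland [9] and Mammen [15] found that one observation is worth about $1/n$ in finite-dimensional experiments. Wiklund [19] considered all densities on $[0,1]$ bounded below by a constant. No estimator is consistent in total variation over this class, and yet one observation is worth only about $1/\sqrt n$, because a uniform point can be hidden among the genuine ones. The same deficiency is now studied under the name sample amplification [2, 3, 6].

In these results the sample size does not depend on the data. The synthetic points of [19], however, require no estimate and can be inserted while the data are still arriving. This suggests asking whether $o(\sqrt n)$ additional observations remain worthless to a statistician who chooses when to decide. Equivalently, how many observations may be delayed, as in Anderson's model [1], before some sequential procedure suffers?

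We show that $o(\sqrt n)$ additional observations can have the largest possible value under optional stopping. The correct order is smaller by a factor $\sqrt{\log\log n}$, and at that order we determine the limiting deficiency exactly. A third and still smaller order governs problems in which decisions are taken repeatedly.

The reason for the iterated logarithm is as follows. Hiding $m$ synthetic points among $n$ multiplies the likelihood by roughly $\exp(mS_n/n)$, where $S_n$ is a centred random walk. A stopping rule can wait until $|S_n|$ is of order $\sqrt{n\log\log n}$. The harder part is to show that no stopping rule can do more. This cannot be done by simulating the entire faster sequence, since we also show that such a simulation is impossible at the critical order. We instead insert synthetic points, later withdraw them, and compare only the outcome at the time of stopping.

Greenshtein [8] compared sequential experiments in the case of zero deficiency, and Norberg [16] developed a deficiency for filtered experiments. Li and Liu [14] rank experiments under sequential sampling by Kullback–Leibler divergences. Iterated logarithms are familiar from sequential testing [5], and square-summability conditions on insertion rates from Kakutani's theorem [11] and from steganography [12]. We know of no earlier determination of the deficiency of additional observations under optional stopping.

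Section 2 fixes notation and Section 3 states the results. Sections 4 and 5 prove the upper and lower bounds. Section 6 contains the proofs of the lemmas of Section 4 and of the result on repeated decisions. Standard facts are collected in Appendix A.

## 2 Notation and Terminology

An experiment is written $\mathcal E=(\mathcal X,P_\theta;\theta\in\Theta)$, and $X_1,X_2,\dots$ are independent with law $P_\theta$. The law of a random element $O$ is $\mathcal L(O)$. Total variation distance is $\|P-Q\|=\sup_B|P(B)-Q(B)|$, and $\delta$ is Le Cam's deficiency for losses in $[0,1]$.

We put
$$\ell(t)=\sqrt{t/\log\log t}.$$
This function is used only for large $t$, where it is increasing and concave and $\ell(t)/t$ is decreasing.

The operator $\mathsf S_n$ averages a function over all permutations of its first $n$ arguments. It preserves expectations under product laws $P_\theta\otimes P_\theta\otimes\cdots$, and $\mathsf S_{n'}\mathsf S_n=\mathsf S_{n'}$ for $n'\ge n$.

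Two non-negative numbers are *within a factor* $\kappa$ if each is at most $\kappa$ times the other. The symbol $*$ stands for the absence of a decision. For a finite sequence $O=(O_1,O_2,\dots)$, we let $F(O)$ be its first entry other than $*$, or $*$ if there is none.

## 3 Main results

A *lead* is a non-decreasing function $m$ from the positive to the non-negative integers. A procedure with lead $m$ has access at time $t$ to $X_1,\dots,X_{t+m(t)}$ and to independent auxiliary randomness.

**Definition 1 (Value of a lead).** Let $T$ be a finite set of positive integers, called dates, and $A$ a finite set of actions.

- In a *stopping problem* the procedure chooses a stopping time $\tau\in T$ and, at that time, an action $a\in A$. Its loss is $L(\theta,\tau,a)\in[0,1]$.
- In a *monitoring problem* it chooses an action $a_t$ at each date. Its loss is $L(\theta,(a_t)_{t\in T})\in[0,1]$.

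Let $\delta_N^{\rm stop}(\mathcal E,m)$ be the infimum of the $\varepsilon\ge0$ with the following property. For every stopping problem with $\min T\ge N$ and every procedure with lead $m$, some procedure without lead has risk at most $\varepsilon$ larger at every $\theta$. Define $\delta_N^{\rm mon}(\mathcal E,m)$ in the same way from monitoring problems.

Both quantities are non-increasing in $N$, and
$$\delta(\mathcal E^{\otimes N},\mathcal E^{\otimes N+m(N)})\le\delta_N^{\rm stop}(\mathcal E,m)\le\delta_N^{\rm mon}(\mathcal E,m).$$

Our upper bound uses the following condition. It is the one-observation case of the $(C,s)$-indistinguishability assumed in [19, Theorem 1].

**Definition 2 (Sub-Gaussian centre).** A probability measure $Q$ is a *sub-Gaussian centre* of $\mathcal E$ if there are $C,s>0$ such that, for all $\theta$, we have $dQ=g_\theta\,dP_\theta$ with
$$P_\theta(|g_\theta-1|>x)\le Ce^{-sx^2}\qquad(x>0).$$
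Its *radius* is the number $\sigma\ge0$ given by $\sigma^2=\sup_\theta\int(g_\theta-1)^2\,dP_\theta$.

**Theorem 1.** *Suppose $\mathcal E$ has a sub-Gaussian centre of radius $\sigma$ and $\limsup_t m(t)/\ell(t)\le c<\infty$. Then*
$$\lim_{N\to\infty}\delta_N^{\rm stop}(\mathcal E,m)\le\tanh\frac{c\sigma}{\sqrt2}.$$

For $r>1$ let $\mathcal E_r$ be the experiment of [19], whose parameter is an arbitrary probability density $f\ge1/r$ on $[0,1]$.

**Theorem 2.** *If $\liminf_t m(t)/\ell(t)\ge c>0$, then for every $N$*
$$\delta_N^{\rm stop}(\mathcal E_r,m)\ge\tanh\Bigl(c\sqrt{\tfrac{r-1}{2}}\Bigr).$$

The two bounds agree, including their constants.

**Corollary 1.** *If $m(t)/\ell(t)\to c\in[0,\infty]$, then, with $\tanh\infty=1$,*
$$\lim_{N\to\infty}\delta_N^{\rm stop}(\mathcal E_r,m)=\tanh\Bigl(c\sqrt{\tfrac{r-1}{2}}\Bigr).$$

*Proof.* Take $Q$ uniform on $[0,1]$. Its density with respect to $P_f$ is $1/f\le r$, so it is a sub-Gaussian centre. Moreover $\sigma^2=\sup_f\int_0^1 f^{-1}-1\le r-1$. Apply Theorems 1 and 2. ∎

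For monitoring problems in $\mathcal E_r$ there are no intermediate limits.

**Theorem 3.** *If $\sum_t m(t)^2/t^2<\infty$ and $\mathcal E$ has a sub-Gaussian centre, then $\delta_N^{\rm mon}(\mathcal E,m)\to0$. If the series diverges, then $\delta_N^{\rm mon}(\mathcal E_r,m)=1$ for every $N$.*

The table lists some limiting values in $\mathcal E_r$. The column for a fixed date follows from [19] and the triangle inequality.

| $m(t)$ asymptotic to | Fixed date | Stopping | Monitoring |
|---|---|---|---|
| $\sqrt t/\log t$ | $0$ | $0$ | $0$ |
| $\sqrt{t/\log t}$ | $0$ | $0$ | $1$ |
| $c\sqrt{t/\log\log t}$ | $0$ | $\tanh(c\sqrt{(r-1)/2})$ | $1$ |
| $\sqrt t/(\log\log t)^{1/4}$ | $0$ | $1$ | $1$ |

Unlike the lower bound in [19], ours uses densities with high, narrow peaks. We do not know whether the iterated logarithm persists when the densities are also uniformly bounded above.

## 4 Proof of upper bound (Theorem 1)

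We divide time into long blocks and imitate the faster procedure separately in each block, always starting again from the genuine data. Four lemmas are needed, and they are proved in Section 6. The first is Bahadur's reduction by sufficiency and transitivity [4], applied to the unordered sample.

**Lemma 1.** *Given a stopping procedure with lead $m$, there are symmetric measurable functions $\eta_{t,a}\ge0$ on $\mathcal X^{t+m(t)}$ with the following properties. They satisfy $\sum_a\eta_{t,a}\le1$, with equality at the last date. The procedure that, on reaching date $t$, stops with action $a$ with probability $\eta_{t,a}$ has the same law of $(\tau,a)$ as the given one under every $\theta$.*

These functions can be applied to any sequence $y_1,y_2,\dots$. We say that an *alarm* with *label* $(t,a)$ rings at *index* $n=t+m(t)$ with probability $\eta_{t,a}(y_1,\dots,y_n)$. At most one alarm rings at each index, as decided by an independent uniform variable for each date. Alarms go on ringing after the first, and the procedure outputs the label of the first.

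The next lemma lets us treat well separated blocks as independent. Its bound does not depend on the number of blocks.

**Lemma 2.** *Let $k\ge4$ and $w_j\le v_j$ be positive integers with $w_{j+1}\ge kv_j$. Let $O=(O_j)$ be a finite sequence of finite-valued variables, conditionally independent given the observations. Suppose the conditional law of $O_j$ is a function of $X_1,\dots,X_{v_j}$ that is symmetric in the first $w_j$ arguments. If $\widetilde O$ has independent entries with the same marginal laws, then*
$$\|\mathcal L(F(O))-\mathcal L(F(\widetilde O))\|\le\frac{3+\log k}{\sqrt k}.$$

The hyperbolic tangent comes from the following inequality.

**Lemma 3.** *Let $\kappa>1$. Let $O$ and $O'$ be finite sequences with independent entries, whose laws $\beta_j$ and $\beta_j'$ on a finite set give positive mass to $*$. Suppose $\beta_j(o)/\beta_j(*)$ and $\beta'_j(o)/\beta'_j(*)$ are within a factor $\kappa$ for all $j$ and $o\ne*$. Then*
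$$\|\mathcal L(F(O))-\mathcal L(F(O'))\|\le\frac{\kappa-1}{\kappa+1}.$$

It remains to describe a single block $(u,v]$. Fix $c_1>0$ and an integer $M\ge2$. For large even $u$ and $v=Mu$, define insertion probabilities
$$p_i=\begin{cases}0,&i\le u/2,\\ 2c_1\ell(u)/u,&u/2<i\le u,\\ c_1(\ell(i)-\ell(i-1)),&u<i\le v.\end{cases}\tag{1}$$
Thus $\sum_{i\le n}p_i=c_1\ell(n)$ for $u<n\le v$. Let $Y_1,\dots,Y_v$ be independent, with law $P_\theta$ under $\mathbb P$ and with laws $(1-p_i)P_\theta+p_iQ$ under $\mathbb P'$. Let $O$ be the label of the first alarm for $Y$ with index in $(u,v]$, or $*$ if there is none.

**Lemma 4.** *Fix $\kappa>\exp(\sqrt2c_1\sigma)$. There are $\gamma>0$ and a positive function $\varepsilon(u)\to0$ such that the following holds for all large $u$, uniformly in $\theta$ and in the alarms. We have $\|\mathbb P-\mathbb P'\|\le\varepsilon(u)$, and there is an event $B\subset\{O\neq *\}$ such that:*

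1. *$\mathbb P(B)\le\varepsilon(u)\mathbb P(O\ne*)+(\log u)^{-1-\gamma}$, and likewise with $\mathbb P'$ on both sides;*
2. *for every label $o$, the numbers $\mathbb P(O=o,B^c)$ and $\mathbb P'(O=o,B^c)$ are within a factor $\kappa$.*

*Proof of Theorem 1.* Fix $c<c_0<c_1$, a number $\kappa>\exp(\sqrt2c_1\sigma)$, an integer $J\ge2$ and an even integer $R\ge8$. Put $M=R^{J-1}$. Let $N$ be large, so that $m(t)\le c_0\ell(t)$ for $t\ge N$. Take a procedure with lead $m$ and dates at least $N$, in the form given by Lemma 1. Terms $o(1)$ refer to $N\to\infty$ and are uniform in the procedure and in $\theta$.

*Blocks.* Choose $\iota$ uniformly from $\{0,\dots,J-1\}$, and call $(R^i,R^{i+1}]$ a gap if $i\equiv\iota\pmod J$. The first alarm for $X$ falls in a gap with probability $1/J$. We now condition on $\iota$, and average over it at the end.

The intervals between consecutive gaps are the blocks. Let $(u_j,v_j]$ be, in increasing order, those containing an index $t+m(t)$ with $t\in T$. Then $v_j=Mu_j$, $u_{j+1}\ge Rv_j$ and $u_1\ge N/M$. Consequently
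$$\sum_j(\log u_j)^{-1-\gamma}=o(1),\qquad\sum_j\ell(u_j)^{-1}=o(1).\tag{2}$$
Let $O_j$ be the label of the first alarm for $X$ in block $j$, or $*$. The procedure outputs $F(O)$ unless its first alarm falls in a gap.

*The imitation.* For each block form a sequence $Y^j$, using fresh auxiliary randomness and the probabilities (1) for that block. With probability $p_i$, its $i$th term is a new draw from $Q$. Otherwise it is the first of $X_1,X_2,\dots$ not yet used in $Y^j$. Thus $Y^j$ has the law described by $\mathbb P'$. Let $O'_j$ be the label of the first alarm for $Y^j$ in block $j$, or $*$.

Let $I^j_n$ be the number of insertions among the first $n$ terms of $Y^j$. Kolmogorov's inequality gives
$$\Pr\bigl(I_n^j<c_0\ell(n)\text{ for some }n\in(u_j,v_j]\bigr)\le\frac{c_1\ell(v_j)}{(c_1-c_0)^2\ell(u_j)^2}.$$
By (2), these bounds sum to $o(1)$. Outside these events, $I^j_n\ge m(t)$ whenever $n=t+m(t)$ lies in block $j$. The terms $Y^j_1,\dots,Y^j_n$ then involve only $X_1,\dots,X_t$.

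A procedure without lead can therefore draw the insertion positions in advance and output $F(O')$ on the date named in that label. If there are too few insertions, or if $F(O')=*$, it takes a fixed action at the last date. The distance between the output laws of the two procedures is at most
$$\frac1J+\max_\iota\|\mathcal L(F(O))-\mathcal L(F(O'))\|+o(1).\tag{3}$$

*Comparison.* The sequence $Y^j$ begins with $X_1,\dots,X_{u_j/2}$, and the alarms are symmetric. Hence Lemma 2 applies to both $O$ and $O'$, with $w_j=u_j/2$ and $k=R/2$. At the cost of twice the bound in that lemma, we may assume that each sequence has independent entries.

Put $\epsilon=\max_j\sqrt{\varepsilon(u_j)}=o(1)$. In both sequences, replace the $j$th entry by $*$ on the event $B$ of Lemma 4, and also, independently, with probability $\epsilon$.

For either sequence let $h_j$ be the probability that its $j$th entry was not $*$ before this change. The value of $F$ changes only if the first such entry is erased. By Lemma 4 and (2), this has probability at most
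$$\sum_j\bigl(2\epsilon h_j+(\log u_j)^{-1-\gamma}\bigr)\prod_{i<j}(1-h_i)\le2\epsilon+o(1).$$

Let $\beta_j,\beta'_j$ be the laws of the modified entries. Their masses at each label are within a factor $\kappa$. Their masses at $*$ are at least $\epsilon$ and differ by at most $\epsilon^2$, so they are within a factor $1+\epsilon$. Thus Lemma 3 applies with $\kappa(1+\epsilon)$.

Losses lie in $[0,1]$, so (3) bounds the difference of risks. We obtain
$$\lim_N\delta_N^{\rm stop}(\mathcal E,m)\le\frac1J+2\,\frac{3+\log(R/2)}{\sqrt{R/2}}+\frac{\kappa-1}{\kappa+1}.$$
Let $J,R\to\infty$, $c_1\downarrow c$ and $\kappa\downarrow\exp(\sqrt2c\sigma)$. The theorem follows because $(\kappa-1)/(\kappa+1)=\tanh(\tfrac12\log\kappa)$. ∎

## 5 Proof of lower bound (Theorem 2)

We use densities under which some observations reveal a piece of information that cannot be guessed. This combines the hypercubes of [19] with its example of an unknown finite subset. The statistician will be asked to exhibit unusually many such pieces. Their frequency is unknown, so a large count may be due either to luck or to a high frequency, and only luck is rewarded.

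Put $\rho=1-1/r$. For an integer $D\ge2$, divide $[0,1/D)$ into $D^2$ equal intervals $I_{i,y}$, where $1\le i,y\le D$. For $0<x\le\rho$ and $e\in\{1,\dots,D\}^D$, let
$$f_{x,e}=1-x+xD^2\sum_{i=1}^D\mathbf 1_{I_{i,e_i}}.$$
This is a density bounded below by $1/r$. An observation from it is, with probability $x$, a *token* drawn uniformly from $\bigcup_iI_{i,e_i}$. Otherwise it is uniform on $[0,1]$. Let $Z_n$ be the number of tokens among the first $n$ observations.

A *list* is a set of pairs $(i,y)$ with distinct first coordinates. It is *valid* if $y=e_i$ for all its pairs.

**Lemma 5.** *Let $x$ have any finitely supported prior, and let $e$ be uniform and independent of $x$.*

1. *Outside an event of probability at most $(H+H^2)/D$, one can, for every $n\le H$, read off from $X_1,\dots,X_n$ both $Z_n$ and a valid list of length $Z_n$.*
2. *A list chosen on the basis of $X_1,\dots,X_n$ is valid and longer than $Z_n$ with probability at most $1/D$.*

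*Proof.* Outside an event of the stated probability, the observations in $[0,1/D)$ among the first $H$ are exactly the tokens, and they lie in distinct intervals. This proves the first claim. For the second, condition on $x$, the observations, which of them are tokens, and the list. A list longer than $Z_n$ contains an index $i$ belonging to no observed token, and $e_i$ is conditionally uniform. ∎

We will choose $D$ after all other parameters, so that these errors are negligible.

*Proof of Theorem 2.* Fix $0<c_0<c$ and $0<b<\sqrt{2\rho(1-\rho)}$, and put
$$\kappa=\exp\Bigl(\frac{bc_0}{1-\rho}\Bigr).$$
For $k_0\le k\le k_0^2$ define
$$t_k=(k!)^2,\qquad\ell_k=\sqrt{t_k/\log k},\qquad n_k=t_k+\lfloor c_0\ell_k\rfloor,\qquad\Delta_k=2b/\ell_k.$$
Terms $o(1)$ refer to $k_0\to\infty$ and are uniform in $k$ and in the parameter. Since $\ell_k\sim\ell(t_k)$, for large $k_0$ we have $t_k\ge N$ and $n_k\le t_k+m(t_k)$. We also have $\sum_{i>k}\Delta_i\le2\Delta_k/k$.

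*The problem.* Let the $\omega_k$ be independent bits with $\Pr(\omega_k=1)=\kappa/(1+\kappa)$, and let $e$ be independent and uniform. Put
$$x=\rho-\sum_k\omega_k\Delta_k,\qquad x_k=\rho-\sum_{i<k}\omega_i\Delta_i-\frac{\Delta_k}2.$$
Then $x=\rho+o(1)$, the value of $x$ determines $\omega$, and
$$|x-x_k|=\bigl(\tfrac12+O(1/k)\bigr)\Delta_k.\tag{4}$$
The dates are the $t_k$ and the actions are lists. A procedure stopping at $t_k$ *wins* if $\omega_k=1$ and its list is valid and has length at least $n_kx_k$. The loss is $0$ for a win and $1$ in all other cases.

Fix $e$ and all bits except $\omega_k$. Let $x^-$ and $x^+=x^-+\Delta_k$ be the values of $x$ for $\omega_k=1$ and $\omega_k=0$. Their midpoint is $x_k+O(\Delta_k/k)$. Consider the first $n\le n_k$ observations, together with the record of which are tokens. The log likelihood ratio of $\omega_k=0$ to $\omega_k=1$ is
$$\int_{x^-}^{x^+}\frac{Z_n-ny}{y(1-y)}\,dy=(1+o(1))\frac{\Delta_k(Z_n-nx_k)}{\rho(1-\rho)}+o(1).\tag{5}$$
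Indeed, the part of the numerator equal to $n(x_k-y)$ contributes $O(n\Delta_k^3+n\Delta_k^2/k)$, and $n\Delta_k^2=O(\log k)$.

*Without lead.* Take any procedure, and let $E_k=\{\tau=t_k,\ Z_{t_k}\ge n_kx_k\}$. On $E_k$ we have $Z_{t_k}-t_kx_k\ge(c_0\rho-o(1))\ell_k$. So (5), with $n=t_k$, is at least $2\log\kappa-o(1)$.

The number $x_k$ does not depend on $\omega_k$, and the prior odds of $\omega_k=0$ are $1/\kappa$. It follows that
$$\Pr(E_k,\omega_k=0)\ge(\kappa-o(1))\Pr(E_k,\omega_k=1).$$
Since the $E_k$ are disjoint,
$$\sum_k\Pr(E_k,\omega_k=1)\le\frac1{1+\kappa}+o(1).$$
By Lemma 5, applied at each date, the probability of winning exceeds this sum by at most $k_0^2/D$.

*With lead.* Let
$$W_k=\{0\le Z_{n_k}-n_kx_k\le\ell_k/\log k\},$$
and let $K$ be the first $k$ for which $W_k$ occurs, or $\infty$ if there is none. We wish to stop at $t_K$ and list the tokens. Three things must be checked.

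First, the unknown $x_k$ can be recovered in time. For $k=k_0$ it is known. For $k>k_0$ its possible values are at least $\Delta_{k-1}/2$ apart, and $|x-x_k|\le\Delta_{k-1}/8$. Rounding $Z_{n_k}/n_k$ to the nearest possible value therefore fails with probability at most $2\exp(-n_k\Delta_{k-1}^2/32)$, by Hoeffding's inequality. These probabilities sum to $o(1)$, because $n_k\Delta_{k-1}^2\ge4b^2k^2$.

Second, $K$ is finite with probability $1-o(1)$. Condition on $\omega$. By Chebyshev's inequality, for $k>k_0$ the bound
$$|Z_{n_{k-1}}-n_{k-1}x|\le\sqrt{t_k}\tag{6}$$
fails with probability at most $2/k^2$. Condition further on a history up to $n_{k-1}$ satisfying (6). The increment $Z_{n_k}-Z_{n_{k-1}}$ is binomial with $(1+o(1))t_k$ trials. The event $W_k$ asks it to lie in an interval of length $\sqrt{t_k}/(\log k)^{3/2}$. By (4) and (6), this interval lies within $(b+o(1))\sqrt{t_k\log k}$ of its mean. By Fact 3, the conditional probability of $W_k$ is at least
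$$k^{-b^2/(2\rho(1-\rho))-o(1)}\ge1/k.$$
Hence
$$\Pr(K=\infty)\le\prod_{k_0<k\le k_0^2}\Bigl(1-\frac1k\Bigr)+\sum_{k>k_0}\frac2{k^2}=o(1).$$

Third, the event $\{K=k\}$ is determined by the bits before $\omega_k$ and the counts up to $n_k$. On this event (5), with $n=n_k$, is $o(1)$. Therefore
$$\Pr(K=k,\omega_k=1)=\Bigl(\frac\kappa{1+\kappa}+o(1)\Bigr)\Pr(K=k).$$

By Lemma 5 with $D$ sufficiently large, some procedure with lead $m$ thus wins with probability at least $\kappa/(1+\kappa)-o(1)$.

Averaging the risk inequality of Definition 1 over the prior and letting $k_0\to\infty$ gives
$$\delta_N^{\rm stop}(\mathcal E_r,m)\ge\frac{\kappa-1}{\kappa+1}.$$
Finally let $c_0\uparrow c$ and $b\uparrow\sqrt{2\rho(1-\rho)}$. Since $\rho/(1-\rho)=r-1$, we have $\tfrac12\log\kappa\to c\sqrt{(r-1)/2}$. ∎

## 6 Remaining proofs

*Proof of Lemma 1.* Let $\varphi_{t,a}$ be the probability, given the observations, that the procedure outputs $(t,a)$. It is a function of the first $n=t+m(t)$ observations, and so is $s_t=1-\sum_{t'<t}\sum_a\varphi_{t',a}$. Define
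$$\eta_{t,a}=\mathsf S_n\varphi_{t,a}/\mathsf S_ns_t,$$
with value $1/|A|$ where the denominator vanishes. The conditions on $\sum_a\eta_{t,a}$ hold because $\sum_a\varphi_{t,a}\le s_t$, with equality at the last date.

Let $\tilde s_t=\prod_{t'<t}(1-\sum_a\eta_{t',a})$. We show by induction that $\mathsf S_n\tilde s_t=\mathsf S_ns_t$. Both sides are $1$ at the first date. If the identity holds at $t$, then
$$\mathsf S_n(\tilde s_t\eta_{t,a})=\mathsf S_n\varphi_{t,a}.$$
Subtracting the sum over $a$ and applying the next symmetrisation proves the identity at the next date. Taking expectations in the last display shows that the output laws agree. ∎

*Proof of Lemma 2.* Put $\lambda=k^{-1/2}\le1/2$. If $\psi$ depends on the first $v$ observations and $w\ge kv$, then
$$\operatorname{Var}(\mathsf S_w\psi)\le\lambda^2\operatorname{Var}\psi.\tag{7}$$
To see this, follow Hoeffding [10] and average $\psi$ over $k$ disjoint stretches of observations. This divides its variance by $k$ and leaves $\mathsf S_w\psi$ unchanged, while $\mathsf S_w$ does not increase variance.

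Define
$$\phi_j=\Pr(O_j\ne*\mid X),\quad h_j=\mathbb E\phi_j,\quad\Pi_j=\prod_{i<j}(1-\phi_i),\quad f_j=\mathsf S_{w_j}\Pi_j,$$
and let $d_j$ be the standard deviation of $f_j$. The symmetry of $\phi_j$ gives $f_{j+1}=\mathsf S_{w_{j+1}}(f_j-f_j\phi_j)$. By (7), $d_{j+1}\le\lambda(d_j+\sqrt{h_j})$. Since $d_1=0$,
$$\sum_jd_j\sqrt{h_j}\le\sum_{i<j}\lambda^{j-i}\sqrt{h_ih_j}\le2\lambda\sum_jh_j.\tag{8}$$

Take $\widetilde O$ independent of everything else, and fix a set $U$ of outcomes. Replace $\widetilde O_j$ by $O_j$ for $j=1,2,\dots$ in turn. The $j$th replacement changes the probability that $F\in U$ by $\operatorname{Cov}(\Pi_j,\psi_j)$, where
$$\psi_j=\Pr(O_j\in U\setminus\{*\}\mid X)-\phi_j\Pr\bigl(F(\widetilde O_{j+1},\widetilde O_{j+2},\dots)\in U\bigr).$$
By symmetry this covariance equals $\operatorname{Cov}(f_j,\psi_j)$. As $|\psi_j|\le\phi_j$, its absolute value is at most $d_j\sqrt{h_j}$. So (8) bounds the distance in the lemma.

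This suffices if $\sum h_j\le\log(1/\lambda)$. Otherwise truncate both sequences at the first index where the partial sum exceeds $\log(1/\lambda)$. For the truncated sequences the distance is at most $2\lambda(1+\log(1/\lambda))$. The truncated independent sequence consists only of $*$ with probability at most $\lambda$, so restoring the remaining entries adds at most $\lambda$. The total is $\lambda(3+\log k)$. ∎

*Proof of Lemma 3.* Put $q=1/(\kappa-1)$. Define a symmetric function on $(0,\infty)^2$ by
$$\Phi(x,y)=x-\frac{\kappa-1}{\kappa+1}\,x^{q+1}y^{-q}\qquad(x\le y).$$
With $z=x/y\le1$, its partial derivatives are
$$\Phi_x=1-\frac{\kappa z^q}{\kappa+1},\qquad\Phi_y=\frac{z^{q+1}}{\kappa+1}.$$
They agree on the diagonal, so $\Phi$ is continuously differentiable. It is concave on each side of the diagonal, and hence concave.

We claim that, whenever $\xi$ and $\xi'$ are within a factor $\kappa$,
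$$x\xi\,\Phi_x+y\xi'\,\Phi_y\le\min(x\xi,y\xi').\tag{9}$$
By symmetry assume $x\le y$. The left side equals $x\xi+xz^q(\xi'-\kappa\xi)/(\kappa+1)$, which is at most $x\xi$. It is also increasing in $\xi$, so it is at most its value at $\xi=\kappa\xi'$, namely
$$y\xi'\bigl(\kappa z-(\kappa-1)z^{\kappa/(\kappa-1)}\bigr).$$
By Young's inequality this is at most $y\xi'$, which proves (9).

Let $x_j=\prod_{i\le j}\beta_i(*)$ and $\xi_{j,o}=\beta_j(o)/\beta_j(*)$. Define $y_j$ and $\xi'_{j,o}$ similarly from $\beta'$. The first entry of $O$ other than $*$ has position $j$ and value $o$ with probability $x_j\xi_{j,o}$, and these numbers sum over $o\ne*$ to $x_{j-1}-x_j$. The tangent plane of $\Phi$ at $(x_j,y_j)$, together with (9), gives
$$\Phi(x_{j-1},y_{j-1})-\Phi(x_j,y_j)\le\sum_{o\ne*}\min(x_j\xi_{j,o},\,y_j\xi'_{j,o}).$$
Sum over $j$ and use $\Phi(x,y)\le\min(x,y)$ at the last index. The laws of $F(O)$ and $F(O')$ then have common mass at least $\Phi(1,1)=2/(\kappa+1)$. ∎

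*Proof of Lemma 4.* Choose $\sigma_1>\sigma$ with $\sqrt2c_1\sigma_1<\log\kappa$. All estimates below are uniform in $\theta$ and in the alarms, and expectations are under $\mathbb P$. Put
$$\xi_i=g_\theta(Y_i)-1,\qquad S_n=\sum_{i\le n}\xi_i,\qquad V=\sum_{i\le v}\xi_i^2,\qquad\Lambda_n=\prod_{i\le n}(1+p_i\xi_i).$$
Thus $\Lambda_n$ is the likelihood ratio of $\mathbb P'$ to $\mathbb P$ up to index $n$.

On $(u/2,v]$ the $p_i$ are non-increasing, with largest value $p=2c_1\ell(u)/u$. We have $vp^2=O(1/\log\log u)$. By Fact 1 and $1+x\le e^x$, for every fixed $q\ge1$,
$$\mathbb E\Lambda_v^q\le\exp(C_0q^2vp^2)\to1.\tag{10}$$
The case $q=2$ shows that $\|\mathbb P-\mathbb P'\|\to0$.

*Excluding large excursions.* Let $G$ be the event that $V\le(\sigma^2+1)v$ and
$$|S_n|\le\sigma_1\sqrt{2n\log\log n}\qquad(u/2\le n\le v).$$
The condition on $V$ fails with probability $O(1/u)$, by Chebyshev's inequality. For the other, fix $\alpha>1$ with $\alpha\sigma^2<\sigma_1^2$, and cover $[u/2,v]$ by a bounded number of intervals $[y,\alpha y]$. Apply Doob's inequality to $e^{\pm zS_n}$ with $z=\sigma_1^{-1}\sqrt{2\log\log y/y}$. Fact 1 gives
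$$\mathbb P\Bigl(\max_{n\le\alpha y}|S_n|>\sigma_1\sqrt{2y\log\log y}\Bigr)=O\bigl((\log y)^{-2+\alpha\sigma^2/\sigma_1^2}\bigr).$$
The exponent is below $-1$. Hölder's inequality and (10), with $q$ large, transfer such a bound to $\mathbb P'$. Hence, for some $\gamma>0$ and all large $u$,
$$\mathbb P(G^c),\ \mathbb P'(G^c)\le\zeta:=(\log u)^{-1-2\gamma}.\tag{11}$$

On $G$, summation by parts gives
$$\log\Lambda_v\le\sum_i p_i\xi_i\le2p\max_{u/2\le n\le v}|S_n|=O(1).\tag{12}$$
Since $p_i\xi_i\ge-1/2$ for large $u$, we also have on $G$, for all $n\le v$,
$$\Bigl|\log\Lambda_n-\sum_{i\le n}p_i\xi_i\Bigr|\le p^2V=o(1).\tag{13}$$

*The exceptional event.* When $O\ne*$, let $\nu$ and $\nu'$ be the indices of the first and last alarms in $(u,v]$. Define
$$B=\{O\ne*,\ |\log\Lambda_\nu|>\log\kappa\}.$$
The second assertion of the lemma follows from $\mathbb P'(O=o,B^c)=\mathbb E[\Lambda_\nu;\,O=o,B^c]$.

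For the first assertion, put $h=\mathbb P(O\ne*)$ and $h'=\mathbb P'(O\ne*)$. We need an error proportional to $h$, however small $h$ is, and we obtain it by conditioning on the last alarm.

Let $D_k=\max_{n\le k}|S_n-nS_k/k|$. For $u<n\le k\le v$, summation by parts gives
$$\Bigl|\sum_{i\le n}p_i\xi_i-c_1\ell(n)\frac{S_n}n\Bigr|\le\Bigl|\sum_{i\le n}p_i\Bigl(\xi_i-\frac{S_k}k\Bigr)\Bigr|+c_1\ell(n)\Bigl|\frac{S_k}k-\frac{S_n}n\Bigr|\le3pD_k.$$
On $G$ we have $c_1\ell(n)|S_n|/n\le\sqrt2c_1\sigma_1<\log\kappa$. Take $n=\nu$ and $k=\nu'$ and use (13). It follows that there is a constant $d>0$ such that, for large $u$, $pD_{\nu'}>d$ on $B\cap G$.

The event $H_k=\{\nu'=k,\ V\le(\sigma^2+1)v\}$ involves only $V$ and alarms with index at least $k$. It is therefore invariant under permutations of $Y_1,\dots,Y_k$. Fact 2 yields
$$\mathbb E[D_k^2;H_k]\le16(\sigma^2+1)v\,\mathbb P(H_k).$$
By Markov's inequality and summation over $k$,
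$$\mathbb P(B\cap G)\le16d^{-2}(\sigma^2+1)vp^2\,h=o(1)\,h.$$
By (12), also $\mathbb P'(B\cap G)=o(1)\,h$. With (11), both $\mathbb P(B)$ and $\mathbb P'(B)$ are at most $o(1)h+\zeta$.

Finally, the second assertion gives $h\le\kappa h'+\mathbb P(B)$, so $h\le2\kappa h'+2\zeta$ for large $u$. Hence $\mathbb P'(B)\le o(1)h'+2\zeta$, which completes the proof. ∎

*Proof of Theorem 3.* Write $m_k=m(2^k)$. Since $m$ is non-decreasing, the series in the theorem converges exactly when $\sum_km_k^22^{-k}$ does.

Suppose it converges. Put $\mu_k=m_k+k$, so that $\sum\mu_k^22^{-k}<\infty$, and let $k_0=\lfloor\log_2N\rfloor$. Form a single sequence $Y$ by inserting draws from $Q$ as in Section 4, now with
$$p_i=4\mu_{k+1}2^{-k}\qquad(2^{k-1}<i\le2^k,\ k\ge k_0),$$
and $p_i=0$ for smaller $i$. These are probabilities when $N$ is large.

By Chernoff's bound, the range $(2^{k-1},2^k]$ receives fewer than $\mu_{k+1}$ insertions with probability at most $e^{-\mu_{k+1}/4}$. So with probability tending to one this happens for no $k\ge k_0$. In that case $Y_1,\dots,Y_{t+m(t)}$ are available at every time $t\ge N$.

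The $\chi^2$-divergence of any initial segment of $Y$ from a genuine sample is at most $\prod_i(1+\sigma^2p_i^2)-1$. This tends to zero, because
$$\sum_ip_i^2=8\sum_{k\ge k_0}\mu_{k+1}^22^{-k}\to0.$$
Running the faster procedure on $Y$ proves the first statement.

Suppose the series diverges. Now put $\mu_k=\min(m_k,2^k)$ and $w_k=\mu_k2^{-k}$. Choose finitely many dates $2^k\ge N$ so that $V=\sum_k\mu_k^22^{-k}$ is as large as desired. Use the densities $f_{\rho,e}$ of Section 5, with $e$ uniform. The procedure must give a list $a_k$ at each date $2^k$. It wins if all the lists are valid and
$$\sum_kw_k(|a_k|-\rho2^k)\ge\rho V/2.$$
For any integers $n_k\le2^{k+1}$,
$$\operatorname{Var}\Bigl(\sum_kw_kZ_{n_k}\Bigr)\le\frac12\sum_{j,k}(\mu_j2^{-j/2})(\mu_k2^{-k/2})\,2^{-|j-k|/2}\le3V.$$
The mean of $\sum_kw_k(Z_{n_k}-\rho2^k)$ is $0$ when $n_k=2^k$, and $\rho V$ when $n_k=2^k+\mu_k$. Apply Lemma 5 and Chebyshev's inequality, and let $D\to\infty$. Without lead the probability of winning is at most $12/(\rho^2V)$. With lead it can be made at least $1-12/(\rho^2V)$. Let $V\to\infty$. ∎

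## A Basic facts

**Fact 1.** *Let $\xi$ have mean zero and variance at most $\sigma^2$, and let $\Pr(|\xi|>x)\le Ce^{-sx^2}$ for $x>0$. There is a constant $C_0=C_0(C,s)$ such that $\mathbb E\xi^4\le C_0$ and*
$$\mathbb Ee^{z\xi}\le e^{C_0z^2}\quad(z\in\mathbb R),\qquad\mathbb Ee^{z\xi}\le e^{\sigma^2z^2/2+C_0|z|^3}\quad(|z|\le1).$$

The first two bounds are in [18, Section 2.5]. The last follows from Taylor's formula, since $\mathbb E|\xi|^3e^{|\xi|}$ is bounded in terms of $C$ and $s$.

**Fact 2.** *If $S_n$ are the partial sums of real numbers $a_1,\dots,a_k$ taken in uniformly random order, then*
$$\mathbb E\max_{n\le k}|S_n-nS_k/k|^2\le16\sum_ia_i^2.$$

We may assume $k\ge2$ and, after centring, $S_k=0$. Then $S_n/(k-n)$ is a martingale for $n<k$, as in [17], and
$$\mathbb ES_n^2=\frac{n(k-n)}{k(k-1)}\sum_ia_i^2\le\frac12\sum_ia_i^2.$$
Doob's inequality gives $\mathbb E\max_{n\le k/2}S_n^2\le8\sum a_i^2$. Reversing the order gives the same bound for the remaining $n$.

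**Fact 3** (de Moivre–Laplace; see [7, Chapter VII]). *Uniformly for $x$ in a compact subset of $(0,1)$ and integers $j$ with $|j-nx|\le n^{3/5}$, as $n\to\infty$,*
$$\binom njx^j(1-x)^{n-j}=\frac{1+o(1)}{\sqrt{2\pi nx(1-x)}}\exp\Bigl(-\frac{(j-nx)^2}{2nx(1-x)}\Bigr).$$
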